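# The Cost of Finding the Right Convex Combination of Optimizers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic optimizers form a convex set, and it has been proposed that good optimizers be sought among the convex combinations of known ones. This paper determines how irregular performance can be over such a set and how much the search can cost. The matching bounds concern three families of (1+1) algorithms on $n$-bit strings, each with a fixed number $d$ of parameters. They hold for run times between $n^2$ and $\exp(n^{1/4})$, up to factors polylogarithmic in the largest run time involved.

Away from the boundary of the family, the inverse square root of the restart time is a Lipschitz function of the parameters, and every such profile occurs on a unimodal fitness function. If some member has restart time at most $T$ on a function with at most $D\ge 2n$ values, then the best algorithm that is not told the member needs $T\min(T,D)^{d/2}$ evaluations in the worst case. The upper bound follows from an entropy inequality showing that time spent on plateaus adds little sensitivity to the mutation operator.

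**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords:** Optimizer space, convex combination, meta-optimization, parameter control, black-box complexity

## 1. INTRODUCTION AND MOTIVATION

Lockett and Miikkulainen [12] showed that iterative stochastic optimizers form a closed, convex subset of a normed vector space. They suggested exploiting this structure by blending known optimizers and optimizing over the blends. Their results do not say how performance varies among the blends, or whether a good blend can be found at a reasonable cost.

Earlier examples show that the choice matters. Lehre and Özcan [11] proved that mixing two mutation operators can be exponentially better than using either alone. Jansen and Wegener [7] constructed a function that requires a mutation rate of order $(\log n)/n$, and Kelley [8] showed that the constants $c$ for which $c/n$ can be the optimal rate are dense in $[1,\infty)$. Balcan et al. [3] found arbitrarily narrow ranges of good weights for combinations of branching rules.

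On the other hand, measured parameter landscapes are often benign [16], and parameter control matches or beats the best fixed setting on many benchmarks [4]. Blending [14] and the limits of tuning-free methods [2, 9] have also been studied for stochastic gradient descent. For evolutionary algorithms, neither the possible performance profiles nor the worst-case cost of competing with the best blend appears to have been determined.

This paper establishes three results. The lower bounds apply to the families of Section 2.2, for run times between $n^2$ and $\exp(n^{1/4})$. Polylogarithmic factors are ignored in this summary.

First, in the interior of a family, performance obeys one Lipschitz condition and no other constraint (Theorems 3.1 and 5.1). For example, there are unimodal functions that the (1+1) EA with rate $\theta/n$, $\theta\in[1,2]$, optimizes in polynomial expected time exactly when $\theta$ is rational.

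Second, on a function with $D$ values, a hill climber is insensitive to relative changes of order $(n+D)^{-1/2}$ in its mutation operator. The length of the run enters only through a logarithm (Theorem 3.2).

Third, competing with the best member of a $d$-parameter family costs $T\min(T,D)^{d/2}$ evaluations when $D\ge2n$ (Theorems 3.3 and 6.1). The lower bound holds for every black-box algorithm. In particular, every parameter control scheme needs about $T^{3/2}$ evaluations on some unimodal function that a fixed mutation rate solves in expected time $T$.

## 2. THE META-OPTIMIZATION PROBLEM

### 2.1 Blends and Restart Times

Following [12], an optimizer $\mathcal G$ draws its next point from a probability measure $\mathcal G[z,f]$ determined by the history $z$ and the fitness function $f$, which is minimized. A *blend* is a convex combination $\sum_i\alpha_i\mathcal G_i$. At each step it applies a randomly chosen $\mathcal G_i$ to the common history. Let $\tau\ge1$ be the index of the first optimal point generated.

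*Definition 1.* The *restart time* of $\mathcal G$ on $f$ is
$$R(\mathcal G,f)=\inf_{t\ge1}\frac{t}{\mathbb P(\tau\le t)}.$$

This is the cost of repeating runs of the best fixed length [13]. Markov's inequality gives $R\le4\,\mathbb E\tau$.

### 2.2 Example: Hill Climbers

A *hill climber* on $\{0,1\}^n$ is specified by a distribution $p$ on $\{0,\dots,n\}$. Its first point is uniform. Thereafter it takes the most recent of the best points in the history, draws $j\sim p$, and flips $j$ uniformly chosen distinct bits. Blending hill climbers amounts to blending their distributions $p$. The algorithm $\mathrm{RLS}_j$ has $p_j=1$, and the (1+1) EA has a binomial $p$.

*Definition 2.* The *standard families* and their dimensions $d$ are:

1. all blends of $\mathrm{RLS}_1,\dots,\mathrm{RLS}_{d+1}$, for a fixed $d\ge1$;
2. all blends of $\mathrm{RLS}_1$ and the (1+1) EA with rate $1/n$, with $d=1$;
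3. the (1+1) EAs with rates $\theta/n$, $\theta\in[1,2]$, with $d=1$.

In the first two cases, the *core* $\Theta$ consists of the weight vectors whose entries are all at least a fixed $\eta\in(0,1/(d+1))$. In the third, $\Theta=[1,2]$.

Write $u_j=p_j/p_1$. On each core,
$$p_1\ge c,\qquad \sup_j|u_j(\theta)-u_j(\theta')|\le C|\theta-\theta'|,\qquad \max_{2\le j\le d+1}|u_j(\theta)-u_j(\theta')|\ge c|\theta-\theta'|.\tag{1}$$
For the last inequality, the weights in the first family are $u_j/\sum_i u_i$, and in the other two families the derivative of $u_2$ is bounded away from zero.

*Definition 3.* Let $\mathcal F(T,D)$ consist of the functions with at most $D$ values on which some member of the family has restart time at most $T$. Its *black-box complexity* $B(T,D)$ is the least worst-case expected number of evaluations with which a randomized algorithm can evaluate an optimum [5].

The algorithm may know $T$, $D$, and the family, and it need not resemble a hill climber.

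### 2.3 Notation and Conventions

Positive constants $c,C$ may depend on the family and on $\eta$, and may change between occurrences. In Sections 4 to 6, $n$ is sufficiently large. A function is *unimodal* if every non-optimal point has a strictly better Hamming neighbor.

## 3. CONTINUITY OF PERFORMANCE

### 3.1 Arbitrary Optimizers

Let $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance. Its standard chain bound gives a constraint that holds throughout optimizer space.

**THEOREM 3.1.** *If $d_H(\mathcal G[z,f],\mathcal G'[z,f])\le\epsilon$ for all histories $z$, then*
$$|R(\mathcal G,f)^{-1/2}-R(\mathcal G',f)^{-1/2}|\le\epsilon.$$
*For blends of the same optimizers with weights $\alpha$ and $\beta$, one may take $\epsilon=\|\sqrt\alpha-\sqrt\beta\|_2$.*

PROOF. Assume $\epsilon\le1$, since $R\ge1$. The affinity $1-d_H^2/2$ between the laws of the first $t$ points is at least $(1-\epsilon^2/2)^t\ge1-t\epsilon^2/2$. Hellinger distance does not increase under a common random mapping, so
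$$\left|\sqrt{\mathbb P(\tau\le t)}-\sqrt{\mathbb P'(\tau\le t)}\right|\le\epsilon\sqrt t.$$
Divide by $\sqrt t$ and take suprema. The claim about blends follows from the same monotonicity. □

On the core of a standard family, one may take $\epsilon=C|\theta-\theta'|$.

### 3.2 Functions with Few Values

Theorem 3.1 charges for every step, including steps on plateaus. For hill climbers, the effect of those steps largely cancels.

Let $X$ be finite, let $f$ take at most $D$ values, and let $K\ge2$. A *mutation matrix* $Q$ is symmetric and nonnegative, with zero diagonal and row sums at most one. Consider a chain that starts uniformly and stops at an optimum. At any other point $x$, the run is abandoned with probability $1/K$. Otherwise it proposes $y$ with probability $Q(x,y)$, moves there if $f(y)\le f(x)$, and stays at $x$ in all remaining cases. Let $s(Q)$ be the probability of reaching an optimum.

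**THEOREM 3.2.** *If mutation matrices satisfy $e^{-\epsilon}Q\le Q'\le e^\epsilon Q$ entrywise, then for an absolute constant $C$,*
$$\left|\sqrt{\log(1/s(Q))}-\sqrt{\log(1/s(Q'))}\right|\le C\epsilon\sqrt{\log|X|+D\log K}.$$

The idea of bounding a response by entropy production comes from stochastic thermodynamics [15, 17]. Here it is applied to the successful runs alone, which preserves relative accuracy when $s$ is small.

PROOF. Assume $f$ is not constant, and put $\Lambda=\log|X|+D\log K$. Interpolate by the entrywise products $Q^{1-r}Q'^{\,r}$, $r\in[0,1]$, which are mutation matrices by Hölder's inequality. Fix $r$, write $Q$ for the interpolated matrix, and let a dot denote the derivative in $r$. It suffices to prove
$$|\dot s|\le C\epsilon s\sqrt{\Lambda\log(1/s)}.\tag{2}$$
Note that $s\ge1/|X|$, so $\log(1/s)\le\Lambda$.

Let $W(x,y)=(1-1/K)Q(x,y)$ if $x$ is not optimal and $f(y)\le f(x)$, and let $W(x,y)=0$ otherwise. Call a transition *neutral* if $f(y)=f(x)$ and *strict* if $f(y)<f(x)$. Let $g(x)$ be the expected number of visits to $x$, so that $1/|X|\le g(x)\le K$. Let $v(x)$ be the probability of success from $x$. Differentiating the linear equations for $v$ gives
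$$\dot s=\sum_{x,y}g(x)\dot W(x,y)(v(y)-v(x)),\qquad|\dot W|\le\epsilon W.\tag{3}$$

Two sums over ordered pairs control this expression:
$$E_1=\sum_{x,y}g(x)W(x,y)\left(\sqrt{v(y)}-\sqrt{v(x)}\right)^2,$$
$$E_2=\sum_{\rm neutral}v(y)W(x,y)\left(\sqrt{g(x)}-\sqrt{g(y)}\right)^2.$$
Both are estimated with $\psi(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

The value of $v$ along the run, set to zero after abandonment, is a martingale $v_t$ that ends in $\{0,1\}$. Hence, by Jensen's inequality,
$$E_1\le\mathbb E\sum_t\psi(v_{t+1},v_t)=-\mathbb E[v_1\log v_1]\le s\log(1/s).\tag{4}$$

Next let $F(x,y)=g(x)W(x,y)v(y)$. This is the expected number of transitions from $x$ to $y$, counted only in successful runs. In particular, $\sum_{\rm strict}F\le sD$. The inequality for $\psi$ gives
$$E_2\le\sum_{\rm neutral}F(x,y)\log\frac{g(x)}{g(y)}+\sum_{\rm neutral}v(y)W(x,y)(g(y)-g(x)).\tag{5}$$

If the first sum in (5) is extended to all transitions, it telescopes along each successful run and is at most $s\log(K|X|)$. Removing the strict transitions again adds
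$$\sum_{\rm strict}F(x,y)\log\frac{g(y)}{g(x)}\le sD\log K+\frac1K\sum_yg(y)v(y).$$
This uses $\log a\le\log K+a/K$ and the fact that the column sums of $W$ are at most one. The last sum is the expected length of the run, counted only on success. It is therefore at most
$$\sum_{t\ge0}\min\{s,(1-1/K)^t\}\le sK(\log(1/s)+2).$$

In the second sum of (5), $W$ is symmetric. The coefficient of $v(y)$ is thus the expected number of neutral departures from $y$ minus the expected number of neutral arrivals. Every departure follows an arrival or the start, so this coefficient is at most $1/|X|$ plus the expected number of strict arrivals. The second sum is consequently at most $s+sD$. Altogether,
$$E_2\le Cs\Lambda.\tag{6}$$

By symmetry, the neutral part of (3) equals
$$\tfrac12\sum_{\rm neutral}\dot W(x,y)(g(x)-g(y))(v(y)-v(x)).$$
Apply $|a-b|\le\sqrt{2(a+b)}\,|\sqrt a-\sqrt b|$ to both differences. Cauchy–Schwarz then bounds this part in absolute value by $2\epsilon\sqrt{E_1E_2}$.

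For the strict part, use $|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$ with $a=v(y)$. This gives the bound $\epsilon(2\sqrt{sDE_1}+E_1)$. Now (2) follows from (4) and (6). □

### 3.3 Searching a Family

Each continuity theorem allows a family to be replaced by a finite list that does not depend on the fitness function.

**THEOREM 3.3.** *For each standard family, all $T\ge3$, and all $D$,*
$$B(T,D)\le CT\min(T,n+D)^{d/2}\log^{2d+1}T.$$

PROOF. Suppose some member has restart time at most $T$. A Hellinger net of mesh $1/(2\sqrt T)$ has $O(T^{d/2})$ members. By Theorem 3.1, one of them has restart time at most $4T$.

For a second list, choose $t\le T$ such that the good member has $\mathbb P(\tau\le t)\ge t/T$. With $K=2t$, it has $s\ge t/(2T)$. Changing each proposal with probability at most $1/(1000T)$ changes $s$ by at most $t/(500T)$. Put $\epsilon=c/(\sqrt{n+D}\,\log T)$.

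- For blends, such a change makes all weights at least $c/T$. Then round the ratios of the weights to powers of $e^{\epsilon/2}$.
- For mutation rates, such a change removes all proposals that flip more than $C\log T$ bits. Then round $\theta$ to a grid of mesh $c\epsilon/\log T$.

In both cases there are $O((\epsilon^{-1}\log T)^d)$ rounded members, and rounding changes the mutation matrix by factors within $e^{\pm\epsilon}$. For small $c$, Theorem 3.2 shows that $\log(1/s)$ grows by at most $3$. After any removed proposals are restored, the rounded member has $s\ge t/(100T)$.

Since $s=\mathbb P(\tau\le\Gamma)$ for an independent geometric variable $\Gamma$ of mean $K$, Definition 1 gives $s\le K/R$. The rounded member therefore has $R\le200T$.

Take the shorter list. For each member and each $2^i\le400T$, perform $\lceil400T/2^i\rceil$ runs of length $2^i$, as in [13]. This sweep costs $O(T\log T)$ per member and succeeds with probability bounded away from zero. Repeat it until it succeeds. □

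## 4. PROGRAMMING A HILL CLIMBER

The converse results use a fitness function that makes a hill climber measure its own parameters and act on the measurement. The construction extends the long paths of [6] with forks and memory.

### 4.1 Coin Programs

*Definition 4.* A *coin program* is a finite directed graph whose nodes have distinct names in $\{0,1\}^L$ and levels $\operatorname{lev}(v)\in\{0,\dots,h\}$. Its source is named $0$. Each node $v$ that is not a sink has a type $j\in\{2,\dots,d+1\}$ and successors $v_0,v_1$ of higher level, which may coincide.

Given biases $b_j$, a run moves from a node of type $j$ to $v_1$ with probability $b_j$, and otherwise to $v_0$. Let $N$ be its number of tosses. A *lookup* of a string reports whether it names a node and, if so, the node's level, type, and successors.

### 4.2 The Fitness Function

Assume $\log_2n\le L\le n^{1/3}$. Fix a small constant $\delta$ and then a large integer constant $C_0$, and set
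$$M=2L+4,\qquad\ell=C_0L,\qquad S=4\ell,\qquad m=MS.$$

**Configurations.** A configuration has $M$ bits: a marker, three phase bits, and two $L$-bit registers. The marker is $1$ unless stated otherwise. Put $\phi_0=10$ and $\phi_1=01$. For every non-sink node $v$ and outcome $e\in\{0,1\}$, include the arcs
$$(000,v,v)\to(\phi_e0,v,v)\to\cdots\to(\phi_e0,v,v_e)\to(\phi_e1,v,v_e)\to(001,v,v_e).$$
The dots correct the second register from left to right. Call $(000,v,v)$ a *fork*.

For every node $w$ and every string $A\ne w$, include an arc from $(001,A,w)$ that corrects the leftmost wrong bit of $A$. Also include $(001,w,w)\to(000,w,w)$. Finally, join the all-zero configuration, with marker $0$, to $(001,0,0)$ by setting the third phase bit and then the marker.

Every arc flips one bit. A fork has one incoming arc and two outgoing arcs, and every other configuration has at most one outgoing arc. The following function increases along all arcs.

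| Configuration | $H$ |
|---|---|
| the two with marker $0$ | $-3,\ -2$ |
| $(000,v,v)$ | $M\operatorname{lev}(v)$ |
| $(\phi_e0,v,A)$ | $M\operatorname{lev}(v)+1+\operatorname{dist}(A,v)$ |
| $(\phi_e1,v,v_e)$ | $M\operatorname{lev}(v)+L+2$ |
| $(001,A,w)$ | $M\operatorname{lev}(w)-1-\operatorname{dist}(A,w)$ |

**Corridors.** Replace each configuration bit by $S$ coordinates, changed through the strings $1^a0^{S-a}$. Each arc becomes a path of length $S$ in $\{0,1\}^m$, called a *corridor*. Corridors without a common endpoint are at distance at least $S$. Points on two corridors at distances $a,a'$ from a common endpoint are at distance $a+a'$.

At a fork of type $j$, call the corridor for outcome $1$ the *side corridor*, and delete its first $j-1$ interior points. All remaining points form the *track*, which has at most $m2^M$ points.

Give a configuration $y$ the height $2SH(y)$. On a corridor that leaves $y$ by flipping bit $i\in\{1,\dots,M\}$, give the interior point at distance $a$ from $y$ the height
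$$2SH(y)+a+\frac{i}{M+1},$$
plus $S$ on a side corridor. Heights increase along corridors, and distinct track points within distance $\ell$ have distinct heights.

**Bit strings.** Choose $m+L$ disjoint groups of $\gamma n=\lfloor\delta n/(2m)\rfloor$ bits each. Then $\gamma$ is of order $1/m$, and the groups contain at most $\delta n$ bits. Call the other bits *frozen*. Let $\pi(x)\in\{0,1\}^m$ list the parities of the first $m$ groups. The last $L$ groups are *spare*. Define
$$f_0(x)=\begin{cases}|\pi(x)|&\text{if all frozen bits are zero},\\ m+\text{number of frozen ones}&\text{otherwise}.\end{cases}$$

Say that $x$ is *on the track* if its frozen bits are zero and $\pi(x)$ is a track point. Put $f(x)=-4m-\operatorname{height}(\pi(x))<0$ for such $x$, and $f(x)=f_0(x)$ elsewhere. A point on the track is *at sink $v$* if $\pi(x)$ encodes $(000,v,v)$ for a sink $v$.

### 4.3 Simulation

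**THEOREM 4.1.** *For a standard family and $\log_2n\le L\le n^{1/3}$, there are continuous biases $b_j$ on $\Theta$, independent of the program, with*
$$\max_j|b_j(\theta)-b_j(\theta')|\ge cL^{-2d}|\theta-\theta'|.\tag{7}$$
*For every coin program, the function $f$ has these properties.*

1. *It takes at most $n+CL^3(h+1)$ values, and every point not at a sink has a strictly better neighbor.*
2. *It can be evaluated with four lookups.*
3. *The hill climber with parameter $\theta\in\Theta$ can be coupled to a run with biases $b(\theta)$. With probability at least $1-2^{-L}$, the first sink it reaches is that of the run, and reaching it takes at least $N$ evaluations.*
4. *The expected time to reach a sink is at most $C(n\log n+L^5(1+\mathbb EN))$.*

PROOF. Property 1 follows from the heights, since any single parity can be changed by one bit flip. For property 2, a parity vector determines the only corridor or configuration on which it could lie. The height and outgoing arcs of each endpoint are determined by looking up its two registers. The remaining claims are proved in six steps.

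*Step 1: Entering the track.* Until it generates a point on the track, the climber behaves as it does on $f_0$. The minimum of $f_0$ is on the track, and the fitness-level method shows that it is reached in expected time $O(n\log n)$.

The process on $f_0$ is invariant under permutations of the first $m$ groups. Track points outside the first corridor have weight between $S$ and $m-S$, because some configuration bit is constantly one and another is constantly zero on their corridor. The probability of entering at such a point is therefore at most
$$O(n\log n)\,m2^M\Big/\binom mS\le O(n\log n)\,m2^{M-S}.$$

*Step 2: Long moves.* On the track, $\pi(x)$ is a Markov chain. Call a change of $\pi(x)$ a *move*. Except at a sink, each evaluation improves the height with probability at least $p_1\gamma\ge c/m$. The expected time to a sink from any track point is thus at most $Cm^22^M$.

A move of length greater than $\ell$ requires more than $\ell$ flips, none of them frozen. It has probability at most $\delta^\ell$ per evaluation. Up to an event of probability $Cm^22^M\delta^\ell$, the moves can therefore be coupled with the chain restricted to lengths at most $\ell$.

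This restricted chain changes corridors only within distance $\ell$ of a common endpoint. At an endpoint with one outgoing corridor, it may hop between incoming corridors, but it must leave by the outgoing one. It enters that corridor within its first $\ell$ points. Only the forks remain to be analyzed.

*Step 3: Weights of the moves.* Let $a_{ij}$ be the probability that $j$ flips avoid the frozen bits and change exactly a prescribed set of $i$ coordinates of $\pi$. Some $i$ of the flips must lie one in each prescribed group, and the others must be unfrozen. Hence
$$a_{ii}=(\gamma n)^i\Big/\binom ni,\qquad a_{ij}\le\binom ji a_{ii}\delta^{j-i}.$$
Each available move of length $i$ is chosen with probability proportional to
$$\omega_i=\gamma^{-1}\sum_{j\ge i}u_ja_{ij}.$$
Put $c_i=a_{ii}/\gamma$. Then $c_1=1$, $c_2\le2\delta/m$, $c_{i+1}\le\delta c_i$ for $i<m$, and $c_i\ge\gamma^{i-1}$.

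In this step and the next, measure functions of $\theta$ by the submultiplicative norm $\|F\|=\sup|F|+\operatorname{Lip}(F)$. The notation $O(\cdot)$ refers to this norm, with constants independent of $\delta$ and $C_0$. By (1), $\|u_j\|\le C$. Summing the negative binomial series gives
$$\|\omega_i-c_iu_i\|\le Cc_i\left((1-\delta)^{-i-1}-1\right).$$
Consequently, for $1\le j\le d+1$,
$$\omega_j=c_j(u_j+O(\delta)),\qquad\sum_{i>j}(i-j)\|\omega_i\|=O(\delta c_j),\qquad\sum_{i\ge2}\|\omega_i\|=O(\delta/m).\tag{8}$$

*Step 4: The bias of a fork.* Consider a fork of type $j$. Number its incoming corridor and its corridor for outcome $0$ by $t\in[-S,S]$, with the fork at $0$. For $-S<t\le\ell$, there is one forward move of each length $1,\dots,\ell$, and one move into the side corridor of each length $|t|+j,\dots,\ell$. Entering the side corridor, or passing $t=\ell$, settles the outcome.

Let $z(t)$ be the probability of outcome $1$ from $t$, and define $b_j=z(1-S)$. This number does not depend on the program.

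By (8), the total weight at $t$ is $Z_t=1+O(\delta)$. The transition probabilities satisfy $P(t,t+1)=1+O(\delta/m)$ and $\|P(t,t+i)\|\le2\|\omega_i\|$. Let $V(t)$ be the probability of visiting $t$ from $1-S$. The recursion $V(t)=\sum_iV(t-i)P(t-i,t)$ gives, for $t>1-S$,
$$\|V(t)-V(t-1)\|\le\frac{C\delta}{m}\max_{t'<t}\|V(t')\|.$$
There are at most $m$ positions, so $V(t)=1+O(\delta)$ for $-S<t\le\ell$. Therefore
$$b_j=\sum_{|t|\le\ell}\frac{V(t)}{Z_t}\sum_{i=|t|+j}^{\ell}\omega_i=c_j(u_j+O(\delta)).$$
The error term has Lipschitz constant $O(\delta)$, and $c_j\ge\gamma^d\ge cL^{-2d}$. For small $\delta$, (1) now gives (7).

*Step 5: Forgetting the entry point.* For $t<-\ell$ only forward moves are available, and their lengths have a common law. Let $w_i$ be the probability that the length exceeds $i$. Since $\omega_1\ge1$ and $\omega_i\le C(2\delta)^{i-1}$, a small $\delta$ ensures $w_i\le4^{-i}$.

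The differences $\Delta(t)=z(t)-z(t+1)$ satisfy
$$\Delta(t)=-\sum_{i\ge1}w_i\Delta(t+i)\qquad(t<-\ell).$$
The bound $|\Delta(t)|\le2^{t+\ell}$ is trivial for $t\ge-\ell$, and follows for smaller $t$ by downward induction. Every entry point has $t\le\ell-S$, and hence $|z(t)-b_j|\le2^{-2\ell}$. Each fork therefore simulates its coin within this error, whatever the past.

*Step 6: Totals.* A run has at most $2^L$ tosses. For large $C_0$, all coupling errors sum to at most $2^{-\ell/2}\le2^{-L}$. Each toss takes at least one evaluation, which proves property 3.

One toss traverses at most $M$ corridors. Each accounts for at most $S+M\ell\le m$ moves, including hops at its end, and each move takes $O(m)$ evaluations in expectation. The cost per toss is thus $O(Mm^2)=O(L^5)$. A failed coupling contributes at most $2^{-\ell/2}Cm^22^M=O(1)$ to the expected time on the track. This proves property 4. □

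The programs below use their coins to estimate $\theta$.

**LEMMA 4.2.** *Let $\rho>0$ and $t=\lceil L^{4d+2}\rho^{-2}\rceil$. With $dt$ tosses and $O(t^{d+1})$ nodes, a program can compute $\hat\theta\in\Theta$ such that $|\hat\theta-\theta|\le\rho$ with probability at least $1-2^{-L}$.*

PROOF. Toss each type of coin $t$ times, recording the time and the counts in the node. Choose $\hat\theta$ so that $b(\hat\theta)$ is closest to the observed frequencies in the maximum norm. By (7), an error greater than $\rho$ requires some frequency to deviate by at least $cL^{-2d}\rho/2$. Hoeffding's inequality bounds this probability by $2d\exp(-c^2L^2/2)\le2^{-L}$. □

## 5. PERFORMANCE PROFILES

The next theorem is a converse to Theorem 3.1.

**THEOREM 5.1.** *Fix a standard family and $n\le U\le\exp(n^{1/4})$. Let $T:\Theta\to[n,U]$ be such that $T^{-1/2}$ is 1-Lipschitz. There is a unimodal function on which, for every $\theta\in\Theta$,*
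$$\mathbb P_\theta(\tau<T(\theta))\le1/U,\qquad\mathbb E_\theta\tau\le T(\theta)\log^CU.$$
*In particular, the mean, median, and restart time all equal $T(\theta)$ up to factors polylogarithmic in $U$.*

PROOF. Let $I=\lceil\log_2(3\sqrt U)\rceil$. In stage $i=0,\dots,I$, apply Lemma 4.2 with $\rho=2^{-i}$. Go to the unique sink if $T(\hat\theta)^{-1/2}\ge2^{1-i}$ or $i=I$, and otherwise start the next stage. When $L$ is a large constant multiple of $\lceil\log U\rceil$, the program has at most $2^{L/3}$ nodes.

Suppose all estimates are accurate. Stopping at stage $i$ then implies $T(\theta)^{-1/2}\ge2^{-i}$, so $N\ge4^i\ge T(\theta)$. The program stops no later than the first stage with $T(\theta)^{-1/2}\ge3\cdot2^{-i}$, so $N\le CL^{4d+2}T(\theta)$.

Some estimate is inaccurate with probability at most $(I+1)2^{-L}$, and always $N\le2^{L/3}$. Theorem 4.1 gives both displayed bounds, and $f$ is unimodal because the sink is unique. Finally, the first bound implies $t/\mathbb P(\tau\le t)\ge T(\theta)$ for every $t\ge1$. □

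For example, take $U=\exp(n^{1/4})$, a fixed $a\ge1$, and
$$T(\theta)^{-1/2}=\max\{U^{-1/2},\,n^{-a}-|\theta-\theta_0|\}.$$
The prescribed parameter $\theta_0$ gives polynomial expected time. Every parameter at distance at least $n^{-a}$ needs $\exp(n^{1/4})$ evaluations with high probability.

The sets of efficient parameters can be described exactly.

**COROLLARY 5.2.** *For a standard family, a set $A\subseteq\Theta$ is the set of parameters with polynomial expected time on some sequence $(f_n)$ if and only if it is a countable union of closed sets. The functions can be chosen unimodal.*

PROOF. Each $\mathbb P_\theta(\tau>t)$ is continuous, so $\mathbb E_\theta\tau$ is lower semicontinuous. The efficient set
$$\bigcup_a\bigcap_{n\ge a}\{\theta:\mathbb E_\theta\tau\le n^a\text{ on }f_n\}$$
is therefore a countable union of closed sets.

Conversely, let $A=\bigcup_{a\ge1}A_a$ with each $A_a$ closed. Apply Theorem 5.1 with $U=\exp(\log^2n)$ and
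$$T(\theta)^{-1/2}=\max\Big\{U^{-1/2},\ \sup_a\big(n^{-a}-\operatorname{dist}(\theta,A_a)\big)\Big\}.$$
On $A_a$, $T\le n^{2a}$. Outside $A$, each fixed term of the supremum is eventually negative, so $T$ grows faster than every polynomial. □

Thus the efficient mutation constants in $[1,2]$ can be exactly the rational ones. By Baire's theorem, they cannot be exactly the irrational ones.

## 6. A LOWER BOUND FOR META-OPTIMIZATION

An irregular profile does not by itself rule out an efficient algorithm from outside the family. The next theorem does. The parameters carry about $\frac d2\log T$ bits that a run can read, a count familiar from universal coding [10]. The fitness function uses those bits to select one of many regions, each expensive to search.

**THEOREM 6.1.** *Fix a standard family and let $n^2\le T\le\exp(n^{1/4})$.*

1. *For every $D\ge2n$,*
$$B(T,D)\ge\frac{T\min(T,D)^{d/2}}{\log^CT}.$$
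2. *Every black-box algorithm needs at least $T^{1+d/2}/\log^CT$ expected evaluations on some unimodal function that a member of the family optimizes in expected time at most $T$.*

PROOF. Let $Y=\min(T,D)$ in part 1 and $Y=T$ in part 2. Let $L$ be a large constant multiple of $\lceil\log T\rceil$, so that the programs below have at most $2^{L/3}$ nodes. Put $\rho=L^{2d+4}/\sqrt Y$, for which Lemma 4.2 uses $t=\lceil Y/L^6\rceil$.

Choose $J\ge\max(1,c\rho^{-d})$ parameters $\theta_1,\dots,\theta_J\in\Theta$ at mutual distances greater than $2\rho$. The program computes $\hat\theta$ and goes to a node labeled by the nearest $\theta_i$. Under $\theta_i$, it reaches node $i$ with probability at least $1-2^{-L}$.

*Part 1.* Make these $J$ nodes sinks on a common level, and let $f$ be the resulting function. Put $a=\lfloor\log_2(T/L^3)\rfloor$. For $i\le J$ and $w\in\{0,1\}^a$, obtain $f_{i,w}$ by assigning a new lowest value to the points at sink $i$ whose first $a$ spare parities equal $w$. This function has at most $n+CL^3t\le D$ values.

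By Theorem 4.1, the climber $\theta_i$ reaches a sink in expected time $o(T)$, and that sink is $i$ with probability $1-o(1)$. It can leave only by a long move, which occurs within $T$ evaluations with probability at most $T\delta^\ell=o(1)$.

With long moves suppressed, the spare parities perform a random walk on $\mathbb Z_2^a$ in which each unit vector has probability at least $p_1\gamma$. Each nontrivial character $\chi$ thus has eigenvalue $\lambda_\chi\le1-2p_1\gamma$. The expected time to reach $w$ from $x$ is
$$\sum_{\chi\ne1}\frac{1-\chi(x+w)}{1-\lambda_\chi}\le\frac{2^a}{p_1\gamma}=O(T/L).$$
Hence $\mathbb P(\tau\le T/2)\ge1/2$, and $f_{i,w}\in\mathcal F(T,D)$.

The $J2^a$ functions agree with $f$ outside their optimal sets, and those sets are pairwise disjoint. Each evaluation therefore tests at most one pair $(i,w)$. For a uniformly random pair, any algorithm needs at least $J2^a/2$ evaluations in expectation, which is the claimed bound.

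*Part 2.* This part uses hidden random paths, as in [1, 5]. Attach a line of $t$ nodes to each of the $J$ nodes, with both successors of a line node equal. A uniformly chosen line $i^*$ leads to the unique sink. All other lines lead to a common line of $Jt$ nodes, which also ends at the sink. Choose levels independently of $i^*$, and give all nodes except the source uniformly random distinct nonzero names.

Every resulting function is unimodal. Under $\theta_{i^*}$, $\mathbb EN=O(t)$, so Theorem 4.1 gives $\mathbb E\tau\le T$.

An algorithm making at most $Jt/16$ evaluations can be simulated with $Jt/4$ lookups. Evaluating an optimum entails looking up the sink's name. Consider first a restricted oracle that answers "no node" for every string except the source and the names it has already returned as successors.

Against this oracle, the algorithm cannot finish the common line, and it finishes at most $J/4$ short lines. Until it finishes line $i^*$, its view is the same as for the program in which every short line leads to the common line. That view is independent of $i^*$. The algorithm thus learns the sink's name with probability at most $1/4$.

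Given the restricted oracle's previous answers, the unrevealed names are uniform among the unrevealed strings. Each answer differs from the true one with probability at most $2^{L/3}/(2^L-2^{L/3})$. Since $Jt\le2^{L/3}$, the oracles agree throughout with probability $1-o(1)$.

The algorithm therefore succeeds within $Jt/16$ evaluations with probability less than $1/2$. Its expected cost on some instance is at least $Jt/32\ge T^{1+d/2}/\log^CT$. □

## 7. DISCUSSION AND FUTURE WORK

The controlled convex combinations and meta-optimization proposed in [12] are black-box algorithms whenever they see the objective only through evaluations. So are self-adaptive mutation rates, portfolios, and configurators. Theorem 6.1 applies to all of them. Since $d$ can be any constant, no such method stays within a fixed polynomial of the best hill climber on all unimodal functions.

Theorem 3.2 gives a positive counterpart. On objectives with polynomially many values, such as unweighted MAX-SAT, a list of polynomially many mutation rates contains one whose restart time is within a constant factor of the best rate in $[1/n,2/n]$. This follows from the proof of Theorem 3.3, since $R\le2^n$, and it holds even when the run time is exponential.

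Several questions remain. The polylogarithmic gaps have not been closed, and the range $D<2n$ is not settled. The hard functions are constructed for the purpose, so they say nothing about typical instances. It is also open whether families of non-elitist or crossover-based optimizers attain the same exponents.

## 8. CONCLUSION

For the standard families and the stated ranges, the cost of not knowing the right parameters is a factor $\min(T,D)^{d/2}$, up to logarithms. A fixed grid with restarts achieves this factor, and no black-box algorithm improves on it in the worst case. On the core of each family, the Lipschitz condition on $R^{-1/2}$ describes all possible performance profiles to the same accuracy.

## 9. REFERENCES

[1] Aldous, D. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability 11* (1983).

[2] Attia, A., and Koren, T. How free is parameter-free stochastic optimization? arXiv:2402.03126 (2024).

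[3] Balcan, M.-F., Dick, T., Sandholm, T., and Vitercik, E. Learning to branch. In *ICML* (2018).

[4] Doerr, B., and Doerr, C. Theory of parameter control for discrete black-box optimization. In *Theory of Evolutionary Computation*. Springer, 2020.

[5] Droste, S., Jansen, T., and Wegener, I. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems 39* (2006).

[6] Horn, J., Goldberg, D. E., and Deb, K. Long path problems. In *PPSN III* (1994).

[7] Jansen, T., and Wegener, I. On the choice of the mutation probability for the (1+1) EA. In *PPSN VI* (2000).

[8] Kelley, A. J. All mutation rates $c/n$ for the (1+1) evolutionary algorithm. Preprint (2026).

[9] Khaled, A., and Jin, C. Tuning-free stochastic optimization. arXiv:2402.07793 (2024).

[10] Krichevsky, R., and Trofimov, V. The performance of universal encoding. *IEEE Transactions on Information Theory 27* (1981).

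[11] Lehre, P. K., and Özcan, E. A runtime analysis of simple hyper-heuristics: To mix or not to mix operators. In *FOGA* (2013).

[12] Lockett, A. J., and Miikkulainen, R. A measure-theoretic analysis of stochastic optimization. In *FOGA* (2013).

[13] Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters 47* (1993).

[14] Ozkara, K., Karakus, C., Raman, P., Hong, M., Sabach, S., Kveton, B., and Cevher, V. MADA: Meta-adaptive optimizers through hyper-gradient descent. arXiv:2401.08893 (2024).

[15] Ptaszyński, K., Aslyamov, T., and Esposito, M. Dissipation bounds precision of current response to kinetic perturbations. *Physical Review Letters 133* (2024).

[16] Pushak, Y., and Hoos, H. Algorithm configuration landscapes: More benign than expected? In *PPSN XV* (2018).

[17] Shiraishi, N., Funo, K., and Saito, K. Speed limit for classical stochastic processes. *Physical Review Letters 121* (2018).
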